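# A Short Lyapunov Proof of No Regret for Self-Adaptive Learning and Model Predictive Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Navsalkar, Zhou and Tzoumas (2026): their controller for tracking an unknown target has expected dynamic regret $\mathcal O(T^{3/4})$. The original proof composes (i) the performance difference lemma, (ii) a regret bound for Fixed-Share with delayed feedback, and (iii) a regret bound for online gradient descent. We replace these by a one-step inequality for a single Lyapunov function, which is summed once. The algorithm and the assumptions are unchanged, and no result from online learning is invoked. The same argument recovers the guarantees under approximation error and switching. It also gives regret $\mathcal O(T^{2/3})$ for a larger gradient step.

**Keywords:** online learning, model predictive control, dynamic regret, Lyapunov analysis.

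## 1 Introduction

A robot that follows a target with model predictive control (MPC) needs a forecast of the target's motion. When the target dynamics are unknown, the forecast must be learned during the pursuit. Navsalkar et al. (2026) do this with three modules: (i) isolated online learning (ISO) trains several predictors by gradient descent, (ii) adaptive selection (AS) samples one of them by exponential weights, and (iii) MPC plans against the sampled forecast. Their main theorem states that, if some predictor can represent the target exactly, the expected regret against a clairvoyant MPC is $\mathcal O(T^{3/4})$. The difficulty is that a forecast can be scored only $N$ steps after it is used. By then, both the selection probabilities and the predictors have changed.

*Contributions:* We prove this theorem with one Lyapunov function. It is a weighted sum of (i) the clairvoyant cost-to-go, (ii) the negative log-probability of selecting the exact predictor, and (iii) that predictor's squared parameter error. The robot incurs excess cost only if the sampled forecast is poor. In that case, either the exact predictor does better and gains probability, or it is also poor and its parameters move toward the truth. The resulting decrease of (ii) or (iii) pays for the expected excess cost, up to $\mathcal O(T^{-1/4})$ per step.

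*Comparison with Navsalkar et al. (2026):* Theirs is the only earlier proof that we know of. Its longest part shows that AS has small additive regret despite the delay (their Proposition 2). That proposition takes four steps, which include Hoeffding's lemma and $\ell_1$ estimates for both halves of the Fixed-Share update.

Our main observation is that the theorem does not need additive regret. The exact predictor's own cumulative error is $\mathcal O(T^{3/4})$, so it suffices to match this error up to a constant factor. The delay is then harmless, because every weight keeps a fixed fraction of its value at each update. The analysis of AS shrinks to the two displays (10) and (11).

We also dispense with the regret bound for gradient descent (their Proposition 3 and Lemma 2) and its correction for delay. Expanding one square is enough. The performance difference lemma is absorbed by the final summation. We keep two elementary estimates from their proof, and prove both again: the Lipschitz bound on one control step, and the slow drift of the parameters (their Lemma 1).

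*Structure of the Paper:* Section 2 reviews earlier work. Sections 3 and 4 recall the problem and the method. Section 5 states the guarantees, and Section 6 concludes. All proofs are in the Appendix (Section 7).

## 2 Related Work

The estimates that we combine are of classical types, and come from three areas.

**Online learning for control.** Tsiamis et al. (2024) bound the regret of predictive tracking with linear target models. Zhou and Tzoumas (2025) analyze MPC with one model, learned by gradient descent on random Fourier features (Rahimi and Recht 2007). Neither method selects among predictors. Telescoping the comparator's cost-to-go, as we do, is the idea behind the performance difference lemma (Kakade 2003).

**Adaptive control and least squares.** Adding a squared parameter error to a Lyapunov function is standard in adaptive control (Ioannou and Sun 1996), and Boffi et al. (2021) derive regret bounds for adaptive nonlinear control from Lyapunov stability. Charging squared residuals to the decrease of the parameter error is the usual analysis of the Widrow–Hoff rule (Cesa-Bianchi et al. 1993; Kivinen and Warmuth 1997). Our Step 3 is this calculation. Muehlebach et al. (2025) combine exponential weights with dissipation inequalities, for fixed candidate models under persistent excitation. Here, the candidates are being trained and no excitation is assumed.

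**Experts and delayed feedback.** Constant-factor loss bounds through the normalizer of exponential weights go back to Littlestone and Warmuth (1994) and Freund and Schapire (1997). Fixed-Share, and the use of its weight floor to pay for switches, are due to Herbster and Warmuth (1998). Korotin et al. (2020) prove additive regret bounds for delayed versions of Hedge and Fixed-Share. Cesa-Bianchi et al. (2016, Lemmas 1 and 2) handle delay by bounding the change of each probability relative to its size, and trace such drift arguments to earlier work. Our Step 2 joins a bound of this kind to the Freund–Schapire calculation.

## 3 The Tracking Problem

We use the setting of Navsalkar et al. (2026). The robot obeys

$$x_{t+1}=f(x_t)+g(x_t)u_t,\qquad u_t\in\mathcal U, \tag{1}$$

where $f$ and $g$ are known and locally Lipschitz, and $\mathcal U$ is compact. The target states $y_t$ form a bounded sequence that does not depend on the robot. The stage cost is $c_t(x,u)\triangleq\|x-y_t\|_Q^2+\|u\|_R^2$, with $Q\succeq0$ and $R\succ0$.

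At time $t$, MPC receives $x_t$, $y_t$ and a forecast $\hat y_{t+1:t+N}$. It minimizes the forecast cost over $N$ steps and applies the first input. The policy $\pi$ uses the learned forecast of Section 4, and $x_t,u_t$ denote its states and inputs. The clairvoyant policy $\pi^\star$ uses the true $y_{t+1:t+N}$.

**Definition 1 (Dynamic Regret).** Let $J_T(\pi)$ and $J_T(\pi^\star)$ be the total costs of the two policies over $t=1,\dots,T$, from the same state $x_1$. Then

$$\operatorname{Regret}^D_T\triangleq J_T(\pi)-J_T(\pi^\star). \tag{2}$$

## 4 The Self-Adaptive Method

We restate Algorithms 1 and 2 of Navsalkar et al. (2026), indexing each residual and score by the time at which the forecast is made.

### 4.1 Isolated Online Learning

Each predictor $q\in\{1,\dots,P\}$ has one learner for each $j\in\{0,\dots,N-1\}$. At time $t$, this learner forecasts $y_{t+1+j}$ by $A_t^{j,q}\alpha_t^{j,q}$. Here

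$$A_t^{j,q}\triangleq\tfrac1M\big[\Phi(y_{t-\tau:t},\theta_1^{j,q})\ \cdots\ \Phi(y_{t-\tau:t},\theta_M^{j,q})\big]$$

is a matrix of bounded random Fourier features. The parameter $\alpha_t^{j,q}$ lies in a compact convex set $\mathcal D_j$, a product of balls. The residual of a parameter $\alpha$ is

$$w_t^{j,q}(\alpha)\triangleq y_{t+1+j}-A_t^{j,q}\alpha. \tag{3}$$

It becomes available at time $s=t+1+j$, when the learner takes a projected gradient step on $\|w_t^{j,q}\|^2$:

$$\alpha_{s+1}^{j,q}=\Pi_{\mathcal D_j}\Big(\alpha_s^{j,q}+2\eta\,(A_t^{j,q})^\top w_t^{j,q}(\alpha_s^{j,q})\Big). \tag{4}$$

The initial history $y_{1-\tau:1}$ is given. The start-up updates, with $t\le0$, may be skipped or run on any bounded earlier history.

### 4.2 Adaptive Selection of Predictors

At time $t+N$, AS scores each predictor on $y_{t+1:t+N}$, using the parameters held at that later time:

$$\ell_t^q\triangleq\Big(\sum_{j=0}^{N-1}\big\|w_t^{j,q}(\alpha_{t+N}^{j,q})\big\|^2\Big)^{1/2}. \tag{5}$$

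The distributions $\Delta_1,\dots,\Delta_N$ over the predictors are uniform. For $t\ge1$, with $\lambda>0$ and $\beta\in[0,1)$,

$$\Delta_{t+N}^q=(1-\beta)\frac{\Delta_{t+N-1}^q\,e^{-\lambda\ell_t^q}}{Z_t}+\frac\beta P,\qquad Z_t\triangleq\sum_{q=1}^P\Delta_{t+N-1}^q\,e^{-\lambda\ell_t^q}. \tag{6}$$

The original algorithm uses rewards $\bar r-\ell_t^q$, which give the same update after normalization. At time $t$, AS samples $p_t\sim\Delta_t$, and MPC uses $\hat y_{t+1+j}=A_t^{j,p_t}\alpha_t^{j,p_t}$.

As in the original analysis, the features are fixed once drawn, and expectations are over the samples $p_t$. The parameters, scores and distributions are therefore deterministic, and $\mathbb E[\ell_t^{p_t}]=\sum_q\Delta_t^q\ell_t^q$.

Since the targets, features and parameter sets are bounded, there are positive constants $B,D,G,\bar r$, independent of $t$ and $T$, such that for all $\alpha\in\mathcal D_j$,

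$$\|A_t^{j,q}\|\le B,\qquad \operatorname{diam}\mathcal D_j\le D,\qquad 2B\,\|w_t^{j,q}(\alpha)\|\le G,\qquad \ell_t^q\le\bar r.$$

## 5 Performance Guarantees

We first state Assumptions 1–4 and Theorem 1 of Navsalkar et al. (2026) in the present notation. We then state their two corollaries and one new consequence of our proof.

**Assumption 1 (Bounded States).** The tracking errors under $\pi$ and $\pi^\star$ are uniformly bounded.

Since $y_t$ is bounded, so are $x_t$ and $g(x_t)$.

**Definition 2 (Value Function).** $V_t(x)$ is the cost that $\pi^\star$ accumulates over times $t,\dots,T$ when started from $x$ at time $t$, and $V_{T+1}\triangleq0$. We write $u_t^\star$ for the input of $\pi^\star$ at time $t$ at the robot's actual state $x_t$.

**Assumption 2 (Lipschitz Value Function).** The maps $e\mapsto V_t(y_t+e)$ are $L_V$-Lipschitz on a compact set of tracking errors, with $L_V$ independent of $t$ and $T$.

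As in the original proof, this set is understood to contain the two errors reached from $x_t$ by applying $u_t$ and $u_t^\star$. We use the assumption only for that pair.

**Assumption 3 (Lipschitz Control Input).** For a constant $L_\pi$ independent of $t$ and $T$,

$$\|u_t-u_t^\star\|\le L_\pi\sum_{k=t+1}^{t+N}\|y_k-\hat y_k\|. \tag{7}$$

**Assumption 4 (Exact Predictor).** There are a predictor $p$ and parameters $\alpha_\star^j\in\mathcal D_j$ such that $w_t^{j,p}(\alpha_\star^j)=0$ for all $j$ and all $t\in\{1,\dots,T\}$.

**Theorem 1 (No-Regret).** *Let Assumptions 1–4 hold, and let $\eta=\Theta(1/\sqrt T)$, $\lambda=\Theta(1/\sqrt T)$ and $\beta=\mathcal O(1/T)$. Then*

$$\mathbb E\big[\operatorname{Regret}^D_T\big]\le\mathcal O\big(T^{3/4}\big). \tag{8}$$

The original statement writes $\mathcal O$ for all three rates. The text after it explains that they scale in this way up to constant factors, and its proof uses $1/\eta,\,1/\lambda=\mathcal O(\sqrt T)$. Writing $\Theta$ only makes this convention explicit.

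Without Assumption 4, the bound degrades with the approximation error and with the number of switches.

**Corollary 1 (Approximation Errors).** *Let Assumptions 1–3 hold, with the rates of Theorem 1. For any predictor $p$ and any $\alpha_\star^j\in\mathcal D_j$, put $\epsilon_t^j\triangleq w_t^{j,p}(\alpha_\star^j)$ and $\mathcal E\triangleq\sum_{t=1}^T\sum_{j=0}^{N-1}\|\epsilon_t^j\|^2$. Then*

$$\mathbb E\big[\operatorname{Regret}^D_T\big]\le\mathcal O\big(T^{3/4}+\sqrt{T\mathcal E}\big).$$

**Corollary 2 (Switching Target Dynamics).** *In Corollary 1, let $\beta=\Theta(1/T)$. Split the horizon into $\kappa+1$ consecutive intervals, and define $\epsilon_t^j$ with a separate choice of $p$ and $\alpha_\star^j$ on each. Then*

$$\mathbb E\big[\operatorname{Regret}^D_T\big]\le\mathcal O\big(\sqrt{\kappa+1}\,T^{3/4}+\sqrt{T\mathcal E}+(\kappa+1)\sqrt T\ln T\big).$$

The proof also covers other choices of the rates.

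**Corollary 3 (General Rates).** *Let Assumptions 1–4 hold, and let $0<\eta\le1/(2B^2)$, $0<\lambda=\mathcal O(1)$ and $0\le\beta\le1/2$. Then*

$$\mathbb E\big[\operatorname{Regret}^D_T\big]\le\mathcal O\Big(\sqrt{T/\eta}+\eta T+\frac{1+\beta T}{\lambda}\Big).$$

Thus Theorem 1 remains true for constant $\lambda$, and changing $\eta$ to $\Theta(T^{-1/3})$ improves its bound to $\mathcal O(T^{2/3})$. The original estimates give neither conclusion, since they contain terms of order $\lambda T$ and $\sqrt{T(1/\eta+\eta T)}\ge T^{3/4}$.

## 6 Conclusion

We proved the no-regret guarantee for self-adaptive learning and MPC from one dissipation inequality, without a regret bound for either learning module. Approximation errors add one term to this inequality, and each switch resets two terms of the Lyapunov function.

*Future work:* First, the term $\eta T$ in Corollary 3 comes only from a worst-case bound on the parameter drift, so a finer bound may improve the rate. Second, targets that react to the robot remain outside both the original analysis and this one.

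## 7 Appendix

### 7.1 Proof of Theorem 1

The stage costs are bounded, so we may take $T$ large enough that $2\eta B^2\le1$ and $\beta\le1/2$. For the analysis, let (4) and (6) run for $N$ steps past time $T$. Put

$$\rho\triangleq(1-\beta)e^{-\lambda\bar r},\qquad b\triangleq-\ln(1-\beta)\le2\beta,\qquad \delta\triangleq N^{3/2}BG\eta.$$

Projection is non-expansive, so each update (4) moves a parameter by at most $\eta G$. Hence:

$(\ast)$ If the $N$ residuals in (5) are evaluated at any other iterates with time indices in $[t,t+N]$, each changes by at most $NBG\eta$, and so $\ell_t^q$ changes by at most $\delta$.

Fix $t\in\{1,\dots,T\}$. We follow three nonnegative quantities from $t$ to $t+1$:

$$V_t(x_t),\qquad H_t\triangleq-\ln\Delta_{t+N-1}^p,\qquad S_t\triangleq\sum_{j=0}^{N-1}\big\|\alpha_{t+1+j}^{j,p}-\alpha_\star^j\big\|^2.$$

*Step 1 (control).* Let $F(u)\triangleq c_t(x_t,u)+V_{t+1}(f(x_t)+g(x_t)u)$, so that $F(u_t^\star)=V_t(x_t)$. Since $\mathcal U$ and $g(x_t)$ are bounded, Assumption 2 gives $F(u_t)-F(u_t^\star)\le L_u\|u_t-u_t^\star\|$, with $L_u$ independent of $t$ and $T$. By Cauchy–Schwarz and $(\ast)$, the sum in (7) is at most $\sqrt N(\ell_t^{p_t}+\delta)$. With $L\triangleq\sqrt N L_uL_\pi$, we get

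$$c_t(x_t,u_t)\le V_t(x_t)-V_{t+1}(x_{t+1})+L\big(\ell_t^{p_t}+\delta\big). \tag{9}$$

*Step 2 (selection).* Dropping $\beta/P$ from (6) gives, for every $q$,

$$Z_t\,\Delta_{t+N}^q\ge(1-\beta)\,e^{-\lambda\ell_t^q}\,\Delta_{t+N-1}^q. \tag{10}$$

As $Z_t\le1$, every weight keeps at least a fraction $\rho$ of its value at every step. Thus $\Delta_{t+N-1}^q\ge\rho^{N-1}\Delta_t^q$. Also, $1-e^{-z}\ge ze^{-z}\ge\rho z$ for $0\le z\le\lambda\bar r$. Therefore

$$\begin{aligned}
\rho^N\lambda\,\mathbb E\big[\ell_t^{p_t}\big]&\le\sum_q\Delta_{t+N-1}^q\big(1-e^{-\lambda\ell_t^q}\big)=1-Z_t\\
&\le-\ln Z_t\le\lambda\ell_t^p+b+H_t-H_{t+1},
\end{aligned} \tag{11}$$

where the last inequality is the logarithm of (10) for $q=p$.

*Step 3 (learning).* For each $j$, write $A_j\triangleq A_t^{j,p}$, $v_j\triangleq\alpha_{t+1+j}^{j,p}-\alpha_\star^j$ and $w_j\triangleq w_t^{j,p}(\alpha_{t+1+j}^{j,p})$. Let $\omega\triangleq(\sum_j\|w_j\|^2)^{1/2}$. The projection in (4) does not increase the distance to $\alpha_\star^j$, and $4\eta^2B^2\le2\eta$. Hence

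$$S_{t+1}\le\sum_j\big\|v_j+2\eta A_j^\top w_j\big\|^2\le S_t+4\eta\sum_j\langle A_jv_j,w_j\rangle+2\eta\,\omega^2. \tag{12}$$

By Assumption 4, $A_jv_j=-w_j$, so the right-hand side equals $S_t-2\eta\omega^2$. In particular, $\eta\omega^2\le S_t-S_{t+1}$. For any $a>0$ we have $\omega\le a+\omega^2/a$, so $(\ast)$ gives

$$\ell_t^p\le\delta+\omega\le\delta+a+\frac{S_t-S_{t+1}}{\eta a}. \tag{13}$$

*Step 4 (summing over time).* Let $K\triangleq L\rho^{-N}\ge L$, and define the Lyapunov function

$$W_t\triangleq\mathbb E\big[V_t(x_t)\big]+K\Big(\frac{H_t}{\lambda}+\frac{S_t}{\eta a}\Big)\ge0.$$

Take expectations in (9), and substitute (11) and then (13):

$$\mathbb E\big[c_t(x_t,u_t)\big]\le W_t-W_{t+1}+K\Big(a+2\delta+\frac b\lambda\Big). \tag{14}$$

Sum over $t=1,\dots,T$. Since $V_1(x_1)=J_T(\pi^\star)$, $H_1=\ln P$ and $S_1\le ND^2$,

$$\mathbb E\big[\operatorname{Regret}^D_T\big]\le K\Big(aT+\frac{ND^2}{\eta a}+2\delta T+\frac{\ln P+bT}{\lambda}\Big). \tag{15}$$

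Choose $a=T^{-1/4}$. The first two terms in the bracket are $\mathcal O(T^{3/4})$, the other two are $\mathcal O(\sqrt T)$, and $K\to L$ as $T\to\infty$. This proves (8). ∎

### 7.2 Proof of Corollary 1

Assumption 4 was used only after (12). Now $A_jv_j=\epsilon_t^j-w_j$, and $4\langle\epsilon_t^j,w_j\rangle\le4\|\epsilon_t^j\|^2+\|w_j\|^2$. So (12) gives

$$\eta\omega^2\le S_t-S_{t+1}+4\eta\sum_j\|\epsilon_t^j\|^2.$$

This adds $(4K/a)\sum_j\|\epsilon_t^j\|^2$ to the right-hand side of (14). Hence (15) holds with $ND^2/\eta$ replaced by $X\triangleq ND^2/\eta+4\mathcal E$. For $a=\sqrt{X/T}$, the first two terms in its bracket add up to $2\sqrt{TX}=\mathcal O(T^{3/4}+\sqrt{T\mathcal E})$. ∎

### 7.3 Proof of Corollary 2

On each interval, define $H_t$ and $S_t$ with that interval's $p$ and $\alpha_\star^j$. Sum (14), with the extra term from Section 7.2 and a common value of $a$. The terms $\mathbb E[V_t(x_t)]$ telescope over the whole horizon, while $H_t$ and $S_t$ telescope within each interval.

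Both are nonnegative at the end of an interval. At its start, $S_t\le ND^2$, and $H_t\le\ln(P/\beta)$ because every weight is at least $\beta/P$. With $X\triangleq(\kappa+1)ND^2/\eta+4\mathcal E$ and $a=\sqrt{X/T}$, we obtain

$$\mathbb E\big[\operatorname{Regret}^D_T\big]\le K\Big(2\sqrt{TX}+2\delta T+\frac{(\kappa+1)\ln(P/\beta)+bT}{\lambda}\Big).$$

Substituting the rates gives the claim. ∎

### 7.4 Proof of Corollary 3

The derivation of (15) required of the rates only that $2\eta B^2\le1$ and $\beta\le1/2$. For $\lambda=\mathcal O(1)$, the factor $K$ is bounded. Choose $a=(\eta T)^{-1/2}$, and use $\delta=\mathcal O(\eta)$ and $b\le2\beta$. ∎
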